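# Polynomial Basis Functions in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

We study how tight the approximate linear program for network revenue management can be made on large networks. Suppose that requests are independent across periods, each itinerary takes one seat on each of at most $L$ legs, capacities are at most $C$, and the largest per-leg request probabilities sum over time to at most $D$. We prove that polynomials in the remaining capacities give an upper bound within $1.2\sqrt L+\varepsilon$ top fares per leg of the optimal revenue. Their degree is exponential in a power of $LCD/\varepsilon$, but does not depend on the number of legs, classes, or periods. In the same setting, affine and separable bounds can err by order $\sqrt C$ fares per leg. For fixed $L,C,D,\varepsilon$, a feasible solution with our guarantee can be computed in polynomially many arithmetic operations. We also show that a constant error per leg cannot be avoided by product-form bases of subexponential size. For every capacity, there are hub-and-spoke instances with $D=O(C)$ on which this holds even if the basis is chosen for the instance.

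*Subject classifications:* revenue management: network, upper bounds; dynamic programming: approximate, basis functions.

## 1. Introduction

The dynamic program for selling seats on a flight network has one state variable per leg, so it cannot be solved directly on large networks. Adelman (2007) proposed restricting the value function to the span of a few basis functions within the linear programming form of the optimality equations. The resulting approximate linear program (ALP) bounds the optimal revenue from above, and its variables are generalized bid prices. He worked out the affine case and left stronger functional forms to later research. Many have since been tried, but little is known about how much they can gain on a large network.

When legs have about $C$ seats, the deterministic, affine, and separable bounds can all exceed the optimal revenue by order $\sqrt C$ fares per leg. This error comes from the joint fluctuations of demand on different legs. A basis with one function per state removes it, but is exponentially large in the number of legs $m$.

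Our first aim is to show that polynomially many basis functions remove all of this error except a constant per leg. With $r_i$ seats left on leg $i$, we approximate

$$v_t(\vec r)\approx\sum_{e_1+\dots+e_m\le k}V_{t,\vec e}\;r_1^{e_1}\cdots r_m^{e_m}.$$

Assume that itinerary length, capacity, and peak demand per leg are bounded by $L$, $C$, and $D$, as in (1) below. Theorem 1 gives a degree $k$, independent of the size of the network, at which the error is at most $1.2\sqrt L+\varepsilon$ top fares per leg. On a hub-and-spoke network this gives two fares per leg. When the optimal revenue is of order $mC$ fares, the relative error thus falls from order $1/\sqrt C$ to order $1/C$. Demand may be nonstationary, a leg may connect to any number of others, and no nondegeneracy is assumed.

Our second aim is to show that the remaining constant is a real barrier. Theorem 2 gives hub-and-spoke instances, of any capacity, on which a constant error per leg survives every choice of $e^{\gamma m}$ product-form basis functions, for a constant $\gamma>0$. The choice may depend on all the data. In the worst case, therefore, the polynomial bounds reach an error of order $m$ at a degree independent of $m$, and stay there until the degree is proportional to $m$.

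These results describe the reach of the method and do not give a practical algorithm. Our degree is very large, so Theorem 1 is informative only for very large $m$, and the constant in Theorem 2 is very small. We construct a policy whose revenue is close to our bound, but prove nothing about the policy that is greedy for an ALP solution.

Earlier work has concentrated on separable approximations. The piecewise-linear bound equals the Lagrangian bound of Topaloglu (2009), as shown by Kunnumkal and Talluri (2016a). Vossen and Zhang (2015) give compact formulations, and Kunnumkal and Talluri (2016b) limit how far such bounds can improve on the deterministic one. Laumer and Barz (2023) use functions of several legs, and Adelman et al. (2025) generate exponential ridge functions from the instance. Theorem 2 applies to both kinds of basis. We know of no earlier basis of size polynomial in $m$ with a guaranteed error of $o(\sqrt C)$ per leg. The general estimate of de Farias and Van Roy (2003) does not supply one, because it multiplies the approximation error by the effective horizon.

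Closest in technique are Cetin et al. (2025), who obtain policies by gradient ascent on a smoothed fractional problem over all demand histories. We use an iteration of the same kind. The main new work is to turn its output into low-degree functions of the remaining capacities alone that satisfy the ALP constraints at every state. Our rounding step applies online vector balancing (Kulkarni et al. 2024, Aden-Ali 2026). Other borrowed ideas are credited where they appear.

The model is set out in §2, and §3 gives three tools for controlling opportunity costs. We prove the upper bound in §4 and the lower bound in §5.

## 2. Preliminaries

This section introduces the dynamic program, its approximations, and a relaxation with divisible requests. Constants in $O(\cdot)$ are absolute throughout.

### 2.1. Dynamic Programming Formulation

There are $m$ legs, $n$ classes, and $\tau$ periods. Leg $i$ starts with $c_i$ seats. Class $j$ pays $f_j$ and needs $a_{i,j}\in\{0,1\}$ seats on leg $i$, and $A^j$ denotes the vector $(a_{i,j})_i$. We measure money in units of the top fare, so $0<f_j\le1$. The request $J_t$ in period $t$ is of class $j$ with probability $p_{t,j}$, and otherwise there is none. Periods are independent.

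Let $d_t=\max_i\sum_j a_{i,j}p_{t,j}$. We take $L,C,D\ge1$ such that

$$1\le\sum_i a_{i,j}\le L\quad\forall j,\qquad 1\le c_i\le C\quad\forall i,\qquad \sum_t d_t\le D. \tag{1}$$

We call $\sum_t d_t$ the *peak demand*. Under stationary arrivals it is the largest expected demand for a leg. It can be larger than that when different legs are busy at different times. Observe that

$$\sum_j p_{t,j}\le\sum_{i,j}a_{i,j}p_{t,j}\le m d_t. \tag{2}$$

The state space is $\mathcal R=\prod_i\{0,\dots,c_i\}$. For a function $w$, define

$$\Delta_jw(\vec r)=w(\vec r)-w(\vec r-A^j),\qquad H_tw(\vec r)=\sum_{j:\,A^j\le\vec r}p_{t,j}\bigl(f_j-\Delta_jw(\vec r)\bigr)^+,$$

and let $T_tw=w+H_tw$. The optimal value function satisfies $v_t=T_tv_{t+1}$ and $v_{\tau+1}=0$. As a maximum of expectations, $T_t$ is monotone and commutes with adding constants.

A seller with one seat fewer can imitate any policy and miss at most one sale. Hence, with $\mathbf 1_i$ the $i$th unit vector,

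$$0\le v_t(\vec r)-v_t(\vec r-\mathbf 1_i)\le\text{the largest fare that can arrive from period }t\text{ on}. \tag{3}$$

### 2.2. Approximate Linear Programs

A collection $\phi$ of basis functions on $\mathcal R$ defines the program

$$(\mathbf D_\phi)\qquad Z_\phi=\min\bigl\{w_1(\vec c):\ w_t\in\operatorname{span}\phi,\ \ w_t\ge T_tw_{t+1}\ \ \forall t\le\tau\bigr\},$$

where $w_{\tau+1}=0$. Writing one constraint per action makes it linear. Adelman (2007) imposes the first-period constraint only at $\vec c$. Our bounds on $Z_\phi$ hold under either convention.

**Proposition 1.** *Let $w$ be feasible for $(\mathbf D_\phi)$, and let $\vec R_t$ be the state under an optimal policy. Then $w_t\ge v_t$ and*

$$w_1(\vec c)-v_1(\vec c)\ge\mathsf E\bigl[w_t(\vec R_t)-v_t(\vec R_t)\bigr]\quad\forall t.$$

**Proof.** The first claim, which is Adelman's Proposition 1, follows from the monotonicity of $T_t$. For the second, evaluate the constraint at the optimal action and subtract the optimality equation. This shows that $(w_t-v_t)(\vec R_t)$ is a supermartingale. □

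**Example 1.** Arrange the legs in pairs, with all capacities equal to $c$ and all fares equal to one. In the first half of the horizon, each leg has stationary local demand with mean $c/2$. In the second half, each pair has stationary connecting demand $N$ with mean $2c$. The peak demand is $5c/2$, and it is optimal to accept every feasible request.

Let $\vec R$ be the state at the midpoint $t$. Obtain $\vec R'$ by copying the first coordinate of each pair to the second. The two vectors have the same marginals, so a feasible separable $w$ satisfies $\mathsf Ew_t(\vec R)=\mathsf Ew_t(\vec R')\ge\mathsf Ev_t(\vec R')$. A pair contributes $\mathsf E\min\{r_1,r_2,N\}$ to $v_t(\vec r)$. By Proposition 1, the error per pair is at least $\mathsf P(N\ge c)\,\mathsf E(R_1-R_2)^+$. As $\tau\to\infty$ and then $c\to\infty$, this is asymptotic to $\sqrt{c/(2\pi)}$. The affine and deterministic bounds are no tighter than the separable one.

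### 2.3. Divisible Requests

A *plan* from period $t$ is a sequence $y=(y_t,\dots,y_\tau)$ of real random variables, where $y_s$ is a function of $J_t,\dots,J_s$ and vanishes if period $s$ has no request. It consumes $(By)_i=\sum_s a_{i,J_s}y_s$ on leg $i$. A plan is *fractional* if its values lie in $[0,1]$. Its *net revenue* from state $\vec r$ is then

$$\mathsf E\Bigl[\sum_s f_{J_s}y_s-\sum_i\bigl((By)_i-r_i\bigr)^+\Bigr].$$

Let $\bar v_t(\vec r)$ be the largest net revenue of a fractional plan.

The net revenue can always be earned without overbooking. Cut each acceptance down to what still fits, and charge the amount cut to one of its exhausted legs. Leg $i$ is charged at most $((By)_i-r_i)^+$, and fares are at most one. Thus $\bar v_t$ is the optimal revenue when requests may be accepted in part. Cutting also keeps zero-one decisions zero-one.

We use Theorem 1 of Aden-Ali (2026). It gives a randomized online algorithm, running in linear time, that assigns signs to any fixed sequence of vectors of Euclidean norm at most one. Each signed prefix sum is a sum of three, possibly dependent, standard Gaussian vectors. The reduction from rounding to signs below is that of Lovász et al. (1986).

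**Proposition 2.** *Every fractional plan can be rounded online to a feasible policy whose expected revenue is at least the plan's net revenue minus $1.2\sqrt L\,m$. Hence $v_t\le\bar v_t\le v_t+1.2\sqrt L\,m$.*

**Proof.** Choose $b$ with $\tau2^{-b}\le0.003$, and round each $y_s$ down to a multiple of $2^{-b}$. Run $b$ independent copies of the signing algorithm. Multiply all signs of each copy by one independent fair sign, so that every sign has mean zero.

In period $s$, process $l=b,\dots,1$ in turn. If the current value of $y_s$ is an odd multiple of $2^{-l}$, give $A^{J_s}/\sqrt L$ to copy $l$, and add $2^{-l}$ times the returned sign to $y_s$. The final value is zero or one.

Given the demand path and the copies above $l$, the input to copy $l$ is a fixed sequence. This copy therefore leaves the expected fares unchanged. It raises the expected overbooking of a leg by at most $2^{-l}\cdot3\sqrt{L/(2\pi)}<2^{-l}\cdot1.197\sqrt L$. Sum over copies and legs, and then reject the requests that do not fit. □

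## 3. Controlling Opportunity Costs

A uniform approximation of $v_t$ to within $\delta m$ may violate the constraints of $(\mathbf D_\phi)$ by $2\delta m$ in every period. We can afford only a small multiple of $md_t$ in a typical period, so we must also approximate opportunity costs. The relevant seminorm is

$$\|w\|_{(t)}=\max_{\vec r\in\mathcal R}\sum_{j:\,A^j\le\vec r}p_{t,j}\,|\Delta_jw(\vec r)|,\qquad\text{for which}\qquad|H_tw-H_tw'|\le\|w-w'\|_{(t)}. \tag{4}$$

Our first tool adapts the block-sensitivity argument of Nisan and Szegedy (1994).

**Lemma 1.** *If $w$ is a polynomial of degree at most $k$ and $0\le w\le M$ on $\mathcal R$, then $\|w\|_{(t)}\le2Lk^2Md_t$.*

**Proof.** Fix $\vec r$, and consider the classes with $p_{t,j}>0$, $A^j\le\vec r$, and $\Delta_jw(\vec r)\ge0$. Give each an independent exponential clock of rate $p_{t,j}$. Keep a class if its clock rings before those of all other such classes that share a leg with it. Class $j$ is kept with probability at least $p_{t,j}/(Ld_t)$, and the kept classes have disjoint legs.

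Fix the kept classes, and sell each independently with probability $z$. The expected value of $w$ at the resulting state is a polynomial in $z$ of degree at most $k$ that maps $[0,1]$ into $[0,M]$. By Markov's inequality for polynomials, its derivative at zero has absolute value at most $k^2M$. That derivative is $-\sum_{j\text{ kept}}\Delta_jw(\vec r)$. Average over the clocks, and repeat for the classes with $\Delta_jw(\vec r)<0$. □

The second tool passes from gradients to finite differences. Fix $\eta\in(0,1/4]$. Let $\nu_i$ be the equal mixture of the uniform laws on $\{0,\dots,c_i\}$ and on $[0,c_i]$. Let $\mu_{i,r}$ be the law of a variable that equals $r$ with probability $1-\eta$ and is otherwise drawn from $\nu_i$. Define $SF(\vec r)$ as the mean of $F$ under $\bigotimes_i\mu_{i,r_i}$, and put $\Gamma=(4C/\eta)^L$.

**Lemma 2.** *There are positive linear operators $S_{i,j}$ with $S_{i,j}1\le1$ such that, at all states $\vec r\ge A^j$,*

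$$\Delta_jSF=\sum_i a_{i,j}S_{i,j}\partial_iF,\qquad |S_{i,j}G|\le\Gamma\,S|G|$$

*for continuously differentiable $F$ and continuous $G$. Both $S$ and $S_{i,j}$ map polynomials to polynomials of no larger degree. Moreover,*

$$\|SF\|_{(t)}\le\Gamma d_t\max_{x\in[0,C]^m}\|\nabla F(x)\|_1. \tag{5}$$

**Proof.** Set $S_{i,j}=0$ if $a_{i,j}=0$. Otherwise, let $S_{i,j}G(\vec r)$ be $1-\eta$ times the mean of $G$ under the following product law. Coordinate $i$ is uniform on $[r_i-1,r_i]$. Coordinate $i'<i$ has law $\mu_{i',\,r_{i'}-a_{i',j}}$, and coordinate $i'>i$ has law $\mu_{i',r_{i'}}$. Removing the seats of class $j$ one leg at a time gives the identity.

This law differs from the one defining $S$ in at most $L$ coordinates. In each such coordinate $i'$, it is at most $4C\nu_{i'}\le(4C/\eta)\mu_{i',r_{i'}}$ as a measure. This gives the inequality. The claim about degrees is checked on monomials. Finally, (5) follows by weighting the identity with $p_{t,j}$ and using $\sum_ja_{i,j}p_{t,j}\le d_t$. □

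The third tool is standard. Call $F:\mathbb R^m\to\mathbb R$ *regular* if $F$ is concave and $F(x)+\|x\|_2^2/(2\eta)$ is convex. Such a function is continuously differentiable.

**Lemma 3.** *If $F$ and $G$ are regular and $|F-G|\le\delta m$ everywhere, then $\|\nabla F-\nabla G\|_1\le\sqrt\delta\,m/\eta$ everywhere.*

**Proof.** Let $z$ be $\sqrt\delta$ times the sign vector of $\nabla F(x)-\nabla G(x)$. Regularity gives

$$2\delta m\ge(F-G)(x+z)-(F-G)(x)\ge\sqrt\delta\,\|\nabla F(x)-\nabla G(x)\|_1-\frac{\delta m}{2\eta}.$$

Now use $2\le1/(2\eta)$. □

## 4. Polynomial Functional Approximation

We now state the main result. To prove it, we smooth the divisible problem, approximate its value and prices by polynomials, and assemble these into a feasible solution.

### 4.1. Formulation

Let $Z_k$ be the value of $(\mathbf D_\phi)$ when $\phi$ consists of all monomials of degree at most $k$. There are at most $(m+1)^k$ of them, and $Z_1$ is the affine bound. Fix $\varepsilon\in(0,1/2]$ and put $\sigma=LCD/\varepsilon$.

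**Theorem 1.** *There is a degree $k\le\exp(\sigma^{O(1)})$, depending only on $L,C,D,\varepsilon$, with the following property. Every instance satisfying (1) has a feasible solution $w_1,\dots,w_\tau$ consisting of polynomials of degree at most $k$, such that*

$$v_t(\vec r)\le w_t(\vec r)\le\bar v_t(\vec r)+\varepsilon m\qquad\forall t,\ \vec r\in\mathcal R.$$

*In particular,*

$$v_1(\vec c)\le Z_k\le v_1(\vec c)+(1.2\sqrt L+\varepsilon)\,m.$$

For the rest of this section, set $\eta=\varepsilon/(16L^2CD)$.

### 4.2. A Smooth Relaxation

Define convex penalties on the real line by

$$\psi(z)=\max_{0\le u\le1}\Bigl(-uz-\frac{\eta u^2}2\Bigr),\qquad\chi(y)=\frac\eta2\,y(y-1)+\frac1{2\eta}\operatorname{dist}(y,[0,1])^2.$$

The function $\psi$ vanishes for $z\ge0$ and is at least $(-z)^+-\eta/2$. Its derivative takes values in $[-1,0]$ and has slopes in $[0,1/\eta]$. The function $\chi$ vanishes at $0$ and $1$, and its derivative has slopes in $[\eta,2/\eta]$. For $x\in\mathbb R^m$, let

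$$U_t(x)=\max_y\ \mathsf E\Bigl[\sum_{s\ge t}\bigl(f_{J_s}y_s-\chi(y_s)\bigr)-\sum_i\psi\bigl(x_i-(By)_i\bigr)\Bigr], \tag{6}$$

where $y$ ranges over all plans from period $t$.

The objective is jointly concave in $(x,y)$, and becomes convex in $x$ when $\|x\|_2^2/(2\eta)$ is added. Hence $U_t$ is regular. Also $0\le\partial_iU_t\le1$, and $U_{\tau+1}(x)=0$ for $x\ge0$. Restricting $y_t$ to $\{0,1\}$ gives

$$U_t(x)\ge U_{t+1}(x)+\sum_jp_{t,j}\bigl(f_j-\Delta_jU_{t+1}(x)\bigr)^+. \tag{7}$$

Suppose a decision lies at distance $e$ from $[0,1]$. Clipping it to $[0,1]$ and dropping its $\chi$ term lowers the objective by at most

$$(L+1)e-\frac{e^2}{2\eta}+\frac\eta8\le3\eta L^2.$$

By (2), at most $mD$ requests are expected. The net revenue of a clipped plan is therefore at least the original plan's objective in (6), minus $3\eta L^2mD+\eta m/2\le\varepsilon m/4$. In particular,

$$U_t\le\bar v_t+\varepsilon m/4\quad\text{on }\mathcal R. \tag{8}$$

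Likewise, replacing any one decision by zero costs at most $1+3\eta L^2\le2$. Together with (7), this gives

$$0\le U_t-U_{t+1}\le2md_t\quad\text{on }\mathbb R^m. \tag{9}$$

### 4.3. Polynomial Values and Prices

After a truncation, gradient ascent solves (6) in a number of steps that does not depend on the network. If the penalties are polynomials, every iterate is a polynomial in the state.

**Proposition 3.** *Let $t\le\tau$ and $0<\delta\le1$. There are a polynomial $P$ and a polynomial map $\lambda$, of degree at most $\exp((\sigma+\ln(1/\delta))^{O(1)})$, such that on $[0,C]^m$,*

$$\lambda\in[0,1]^m,\qquad|P-U_t|\le\delta m,\qquad\|\nabla P-\nabla U_t\|_1\le\delta m,\qquad\|\lambda-\nabla U_t\|_1\le\delta m.$$

**Proof.** Put $\delta_1=(\eta\delta/2)^2$.

*Step 1: Truncating demand.* Let $N=\lceil\log_2(4e^D/\delta_1)\rceil$. Call a request *counted* if each of its legs has had fewer than $N$ earlier requests from period $t$ on. Let $\mathcal Y$ be the space of plans that vanish except at counted requests, with norm $\|y\|^2=\mathsf E\sum_sy_s^2$. Each leg has at most $N$ counted requests, so the Cauchy–Schwarz inequality gives

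$$\mathsf E\|By\|_2^2\le NL\|y\|^2\qquad\forall y\in\mathcal Y. \tag{10}$$

If $N_i$ is the number of requests for leg $i$, then $\mathsf E(N_i-N)^+\le\mathsf E2^{N_i-N}\le e^D2^{-N}$. The expected number of uncounted requests is thus at most $\delta_1m/4$. Restricting (6) to $\mathcal Y$ costs at most $\delta_1m/2$.

*Step 2: Polynomial penalties.* Set

$$Y=(L+2)/\eta,\qquad\Lambda=C+NY,\qquad q=\bigl\lceil\bigl(8D\Lambda^2/(\eta\delta_1)\bigr)^2\bigr\rceil.$$

On $[-\Lambda,\Lambda]$, replace $\psi'$ and $\chi'$ by their Bernstein polynomials of degree $q$. Leave them unchanged elsewhere, and integrate from zero to obtain $\tilde\psi$ and $\tilde\chi$.

Bernstein approximation preserves endpoint values, bounds on values, and bounds on slopes. Its error here is at most $2\Lambda/(\eta\sqrt q)$. Hence $\tilde\psi'$ and $\tilde\chi'$ obey the bounds stated for $\psi'$ and $\chi'$, and $|\tilde\chi'(0)|\le1$. Each penalty changes by at most $\delta_1/(4D)$ on the whole line.

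Let $\Phi(x,y)$ be the objective in (6) with the new penalties. It differs from the old objective by at most $\delta_1m/2$. The function $\tilde U(x)=\max_{y\in\mathcal Y}\Phi(x,y)$ is regular, so Step 1 and Lemma 3 give

$$|\tilde U-U_t|\le\delta_1m\le\delta m/2,\qquad\|\nabla\tilde U-\nabla U_t\|_1\le\delta m/2. \tag{11}$$

*Step 3: The iteration.* At a counted request, the gradient of $\Phi(x,\cdot)$ in $\mathcal Y$ is

$$g(x,y)_s=f_{J_s}-\tilde\chi'(y_s)+\sum_ia_{i,J_s}\,\mathsf E\bigl[\tilde\psi'(x_i-(By)_i)\bigm|J_t,\dots,J_s\bigr].$$

The function $\Phi(x,\cdot)$ is $\eta$-strongly concave. By (10), $g$ is Lipschitz in $y$ with constant $\beta=(2+NL)/\eta$, and in $x$ with constant $\sqrt{NL}/\eta$. Define

$$y^0=0,\qquad y^{l+1}=y^l+g(x,y^l)/\beta.$$

The update is a contraction with factor $1-\eta/\beta$. Since $g(x,y^l)=\beta(y^{l+1}-y^l)$ and $|g(x,0)_s|\le L+2$, induction gives

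$$\|g(x,y^l)\|\le e^{-l\eta/\beta}(L+2)\sqrt{mD},\qquad\|y^l(x)-y^l(x')\|\le\frac{\sqrt{NL}}{\eta^2}\|x-x'\|_2. \tag{12}$$

On every history, the slope bounds on $\tilde\chi'$ also give

$$|y^{l+1}_s|\le(1-\eta/\beta)|y^l_s|+(L+2)/\beta,$$

so $|y^l_s|\le Y$. For $x\in[0,C]^m$, all arguments of the penalties therefore stay in $[-\Lambda,\Lambda]$. On this box, $y^l_s$ is, for each history, a polynomial in $x$ of degree at most $q^l$.

*Step 4: Accuracy.* Let $K$ be the least integer for which the first bound in (12) is at most $\rho=\delta\eta^2\sqrt m/(4\sqrt{NL})$. On the box, define

$$P(x)=\Phi(x,y^K(x)),\qquad\lambda(x)=(\nabla_x\Phi)(x,y^K(x)).$$

Both have degree at most $(q+1)q^K$, and $\lambda_i=-\mathsf E\tilde\psi'(x_i-(By^K)_i)\in[0,1]$.

Let $y^*$ maximize $\Phi(x,\cdot)$ over $\mathcal Y$. Strong concavity gives $\|y^K-y^*\|\le\rho/\eta$ and $0\le\tilde U-P\le\rho^2/(2\eta)\le\delta m/2$. Since $\nabla\tilde U(x)=(\nabla_x\Phi)(x,y^*)$, inequality (10) yields

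$$\|\lambda-\nabla\tilde U\|_2\le\sqrt{NL}\,\rho/\eta^2=\delta\sqrt m/4.$$

By the chain rule, $\nabla P-\lambda$ is the adjoint of the derivative of $y^K$ applied to $g(x,y^K)$. By (12), its Euclidean norm is also at most $\delta\sqrt m/4$. Both errors are thus at most $\delta m/4$ in $\ell_1$, and (11) gives the stated accuracy. Finally, $K$ and $\ln q$ do not depend on $m,n,\tau$, and both are at most $(\sigma+\ln(1/\delta))^{O(1)}$. □

### 4.4. Constructing a Feasible Solution

The polynomials for successive periods need not fit together. We therefore use a very accurate polynomial only at the ends of short blocks of periods. Within a block, we add coarser polynomials that represent the one-period gains. Lemma 1 shows that these additions barely change the opportunity costs.

**Proof of Theorem 1.** All functions below are evaluated on $\mathcal R$.

*Step 1: A nearly feasible target.* Let $u_t=SU_t$. Then $u_{\tau+1}=0$ and $u_t\le U_t+\eta Cm$.

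Couple the random points $X$ and $X'$ that define $S$ at $\vec r$ and at $\vec r-A^j$, by redrawing the same coordinates to the same values. The expected $\ell_1$ distance between $X'$ and $X-A^j$ is $\eta\sum_ia_{i,j}$. Hence

$$\Delta_ju_{t+1}(\vec r)\ge\mathsf E\,\Delta_jU_{t+1}(X)-\eta\sum_ia_{i,j}.$$

Average (7) over $X$, and apply Jensen's inequality and (2), to get

$$u_t\ge u_{t+1}+H_tu_{t+1}-\eta md_t. \tag{13}$$

*Step 2: Polynomial one-period gains.* Take $\lambda$ from Proposition 3 for period $t+1$ and accuracy $\eta/\Gamma$, with $\lambda=0$ if $t=\tau$. Define the polynomial $b_j=\sum_ia_{i,j}S_{i,j}\lambda_i$. By Lemma 2, $0\le b_j\le L$ at states $\vec r\ge A^j$, and

$$\sum_{j:\,A^j\le\vec r}p_{t,j}\,|b_j(\vec r)-\Delta_ju_{t+1}(\vec r)|\le\eta md_t.$$

Let $\pi$ be the Bernstein polynomial of $z^+$ on $[-L,1]$ of degree $\lceil L^2/\eta^2\rceil$. On this interval it takes values in $[0,1]$ and has error at most $\eta$. Put

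$$G_t(\vec r)=\sum_jp_{t,j}\,\mathbb 1\{\vec r\ge A^j\}\,\pi\bigl(f_j-b_j(\vec r)\bigr).$$

On $\mathcal R$, each indicator is a polynomial of degree at most $LC$. The degrees of the $G_t$ therefore have a common bound $k_1\le\exp(\sigma^{O(1)})$. Moreover,

$$0\le G_t\le md_t,\qquad|G_t-H_tu_{t+1}|\le2\eta md_t. \tag{14}$$

Summing (13) and using (14) gives, for $t\le t'$,

$$u_{t'}+\sum_{s=t}^{t'-1}G_s\le u_t+3\eta m\sum_{s=t}^{t'-1}d_s. \tag{15}$$

*Step 3: Blocks.* Now that $k_1$ is fixed, choose

$$h=\min\Bigl\{\frac{\eta^4}{18\Gamma^2},\ \frac\eta{6Lk_1^2}\Bigr\},\qquad\delta=\frac{\eta h}{3\Gamma}.$$

Working backward from $\tau$, close a block of consecutive periods as soon as its sum of $d_s$ exceeds $h$. Any periods left over form the earliest block. There are at most $D/h$ blocks besides the earliest. In each block, the sum of $d_s$ over all periods but the first is at most $h$.

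Let $\bar t$ be the period just after the block containing $t$. Set $Q_{\tau+1}=0$. For $\bar t\le\tau$, let $Q_{\bar t}=SP$, where $P$ comes from Proposition 3 for period $\bar t$ and accuracy $\delta$. By (5),

$$|Q_{\bar t}-u_{\bar t}|\le\delta m,\qquad\|Q_{\bar t}-u_{\bar t}\|_{(t)}\le\Gamma\delta md_t. \tag{16}$$

Define

$$\hat w_t=Q_{\bar t}+\sum_{s=t}^{\bar t-1}G_s,\qquad\check w_t=\hat w_t-G_t,\qquad\hat w_{\tau+1}=0.$$

Because $\ln(1/\delta)\le\sigma^{O(1)}$, these polynomials have degree at most $\exp(\sigma^{O(1)})$.

*Step 4: Feasibility.* Write

$$\check w_t-u_{t+1}=(Q_{\bar t}-u_{\bar t})+(u_{\bar t}-u_{t+1})+\sum_{s=t+1}^{\bar t-1}G_s.$$

The first term is controlled by (16). For the second, (9) gives $|U_{\bar t}-U_{t+1}|\le2hm$, so Lemma 3 and (5) apply. The third has degree at most $k_1$ and values in $[0,hm]$, so Lemma 1 applies. Altogether,

$$\|\check w_t-u_{t+1}\|_{(t)}\le\Bigl(\Gamma\delta+\frac{\Gamma\sqrt{2h}}\eta+2Lk_1^2h\Bigr)md_t\le\eta md_t.$$

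By (4) and (14), it follows that

$$T_t\check w_t\le\hat w_t+3\eta md_t. \tag{17}$$

If $t=\tau$, or if $t$ and $t+1$ share a block, then $\hat w_{t+1}=\check w_t$. Otherwise $t+1$ starts a block $I$, and $\check w_t=Q_{t+1}$. In that case, (15) and (16) give

$$\hat w_{t+1}\le\check w_t+2\delta m+3\eta m\sum_{s\in I}d_s.$$

Combining these cases with (17) and the monotonicity of $T_t$, we obtain constants $e_t\ge0$ such that

$$T_t\hat w_{t+1}\le\hat w_t+e_t,\qquad\sum_te_t\le6\eta Dm+2\delta mD/h\le7\eta Dm.$$

Hence $w_t=\hat w_t+\sum_{s\ge t}e_s$ is feasible.

*Step 5: The value.* By (15) and (16), $\hat w_t\le u_t+4\eta Dm$. Therefore

$$w_t\le U_t+(11D+C)\eta m\le U_t+3\varepsilon m/4. \tag{18}$$

The theorem now follows from (8) and Propositions 1 and 2. □

### 4.5. Computation

The program defining $Z_k$ has exponentially many constraints, but our solution can be found without examining them.

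**Proposition 4.** *Fix $L,C,D,\varepsilon$. The coefficients of the solution $w$ in Theorem 1 can be computed with a number of arithmetic operations polynomial in $m,n,\tau$. So can the decisions of a randomized policy with expected revenue at least $w_1(\vec c)-(1.2\sqrt L+2\varepsilon)m$.*

**Proof.** Here "bounded" means bounded in terms of the fixed parameters. In Proposition 3, let $n_{i,s}$ be the number of requests for leg $i$ in periods $t,\dots,s-1$, capped at $N$. Call an event *elementary* if it prescribes the values of boundedly many variables $J_s$ and $n_{i,s}$. We store each $y^l_s$ as a linear combination of polynomially many terms, each a monomial in $x$ times the indicator of an elementary event.

The indicator of a counted class $j$ request has this form. The form is preserved by sums of polynomially many expressions and products of boundedly many. It is also preserved by conditioning on $J_t,\dots,J_s$. Indeed, the probability of the undetermined conditions in an elementary event depends on the past only through $n_{i,s+1}$, for the legs whose counts appear in it. These counts form a Markov chain with boundedly many states, so a backward recursion finds that probability.

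There are boundedly many iterations, so $y^K$, $P$, and $\lambda$ can be computed. The remaining steps in §4.4 are explicit operations on polynomials of bounded degree.

For the policy, use Proposition 3 with $t=1$ and $\delta=\varepsilon/2$. The plan $y^K(\vec c)$ has objective at least $U_1(\vec c)-\varepsilon m$ in (6). Clip it, at a cost of at most $\varepsilon m/4$, and round it by Proposition 2. Comparing with (18) gives the guarantee. □

## 5. A Lower Bound

By Theorem 1, all but $\varepsilon m$ of the error is due to the indivisibility of seats. We now show that this part resists much larger bases. Some restriction on the basis is necessary, since the functions $v_t$ themselves give an exact bound.

A network is *hub-and-spoke* if each leg is inbound or outbound, and each class uses either a single leg or one leg of each kind.

**Theorem 2.** *There are absolute constants $\gamma>0$, $m_0$, and $D_0$ with the following property. For all integers $c\ge1$ and $m\ge m_0$, there is a hub-and-spoke instance with $m$ legs of capacity $c$ and peak demand at most $D_0c$, and a partition $I_1,I_2$ of its legs, such that*

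$$Z_\phi\ge v_1(\vec c)+\gamma m$$

*for every collection of at most $e^{\gamma m}$ basis functions of the form $\phi'(\vec r_{I_1})\,\phi''(\vec r_{I_2})$.*

Every product of single-leg functions has this form. Examples are monomials, exponential ridge functions, and indicators of the state of a subnetwork.

### 5.1. Two Lemmas

We first construct a cost that distinguishes two distributions which products cannot distinguish. Random parity constraints play a similar role in Grigoriev (2001) and Schoenebeck (2008).

Take three groups of $M$ variables and a list of $N=1100M$ triples $e=(e_1,e_2,e_3)$, each with one variable from every group. For an assignment $z$ of signs to the variables, let $z^e=z_{e_1}z_{e_2}z_{e_3}$. For sign vectors $\alpha,\beta$ indexed by pairs $(e,o)$ with $o=\pm1$, define

$$u(\alpha,\beta)=\min_z\ \#\{e:\ \alpha_{e,z^e}=\beta_{e,z^e}=-1\}.$$

Let $\mathsf E$ refer to independent uniform $\alpha$ and $\beta$.

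**Lemma 4.** *There are absolute constants $\kappa>0$ and $d_0$ such that, for every $M$, some list of triples has these properties. Each variable lies in at most $d_0$ triples. There is a law $\mathsf E^*$ for $(\alpha,\beta)$, with both marginals uniform, such that $\mathsf Eu-\mathsf E^*u\ge N/32$ and*

$$|\mathsf E^*g(\alpha)h(\beta)-\mathsf Eg(\alpha)h(\beta)|\le2^{-\kappa M}\max|g|\,\max|h|\qquad\forall g,h. \tag{19}$$

**Proof.** Call a sublist *even* if every variable occurs in it an even number of times. Draw $2N$ independent uniform triples. By counting pairings, a given sublist of size $s$ is even with probability at most $(s/M)^{3s/2}$. Since $\binom{2N}s\le(6600M/s)^s$, the expected number of even sublists of size $s$ is at most $(6600\sqrt{s/M})^s$. This is at most $4^{-s}$ for $s\le\kappa M$, where $\kappa=26400^{-2}$. So with probability at least $2/3$, every nonempty even sublist has more than $\kappa M$ triples.

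With probability at least $1/2$, the squared degrees of the variables sum to $O(N)$. Fix an outcome with both properties. For a large constant $d_0$, at most $N$ triples contain a variable of degree above $d_0$. Keep $N$ of the others.

To define $\mathsf E^*$, draw $z$ uniformly, and then give $(\alpha,\beta)$ the density $\prod_e(1-\frac12z^e\alpha_{e,1}\beta_{e,1})$ relative to the uniform law. Averaged over $z$, the density is

$$\sum_{\mathcal S\text{ even}}(-1/2)^{|\mathcal S|}\prod_{e\in\mathcal S}\alpha_{e,1}\beta_{e,1}.$$

Its marginals are uniform, and (19) follows from the inequalities of Cauchy–Schwarz and Bessel.

Under $\mathsf E^*$, the drawn assignment pays for $e$ with probability $1/8$ if $z^e=1$, and $1/4$ otherwise. Thus $\mathsf E^*u\le N/4-N/16$. Under $\mathsf E$, each of the $2^{3M}$ assignments has a binomial cost with mean $N/4$. Hoeffding's lemma and the usual bound on a maximum give

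$$\mathsf Eu\ge N/4-\sqrt{3MN\ln2/2}\ge N/4-N/32.\qquad\square$$

The weights in an ALP are unbounded, so (19) cannot simply be applied term by term. The next lemma uses nonnegativity to overcome this.

**Lemma 5.** *Let $0\le F(\alpha,\beta)\le1$, and let $W\ge F$ have rank at most $K$ as a matrix indexed by $\alpha$ and $\beta$. Then $\mathsf EW\ge\mathsf E^*F-3\xi$, where $\xi=(K^22^{-\kappa M})^{1/3}$.*

**Proof.** We may assume $\mathsf EW\le1$. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply this to the row space of $W$ with norm $\mathsf E|\cdot|$. We obtain an expansion with at most $K$ terms,

$$W(\alpha,\beta)=\sum_lg_l(\alpha)h_l(\beta),\qquad\mathsf E|h_l|=1,\qquad|g_l(\alpha)|\le\mathsf E[W\mid\alpha].$$

Let $\mathcal G$ be the event that $\mathsf E[W\mid\alpha]\le1/\xi$ and $\sum_l|h_l(\beta)|\le K/\xi$. Each condition fails with probability at most $\xi$ under either law. Because $\mathcal G$ is a product set, (19) applies to each term of $W\mathbb 1_{\mathcal G}$. Hence

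$$\mathsf E^*F-2\xi\le\mathsf E^*[W\mathbb 1_{\mathcal G}]\le\mathsf E[W\mathbb 1_{\mathcal G}]+K^22^{-\kappa M}/\xi^2\le\mathsf EW+\xi.\qquad\square$$

### 5.2. The Instance

We now build the cost $u$ into a value function. Encoding an assignment by reserved resources, and testing it with rarely active clauses, follows Papadimitriou et al. (2021).

Choose the largest $M$ with $9M+12N\le m$, so that $m\le13N$ for large $m$. Take the triples of Lemma 4 and create the following legs.

- Each variable $x$ has an outbound *selector* leg and two inbound *literal* legs $(x,\pm1)$.
- Each triple $e$ has four inbound *private* legs $(e,o,1)$ and $(e,o,2)$, where $o=\pm1$.
- Each triple $e$ has eight outbound *clause* legs $(e,s)$, where $s\in\{\pm1\}^3$. The five *feeders* of $(e,s)$ are the literal legs $(e_l,-s_l)$ and the two private legs of $e$ with $o=s_1s_2s_3$.

Add inbound legs to bring the total to $m$. Let $I_1$ consist of the private legs $(e,o,1)$, and $I_2$ of all other legs.

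Let $\omega>0$ be a small absolute constant, to be fixed below, with $\omega d_0\le1$. Put $\rho=4\ln(1/\omega)$ and $\zeta=\omega^2/4$. Let $\mu_i=\ln2$ for private legs and $\mu_i=\omega^2$ for the rest. With $N_i$ a Poisson variable of mean $\mu_i$, set $\theta_i=\mathsf P(N_i\ge2)+\frac12\mathsf P(N_i=1)$. Then

$$\mathsf P(N_i\ge2)+\zeta<\theta_i<\mathsf P(N_i\ge1). \tag{20}$$

The horizon has five phases of $\tau_0$ periods each. A class arrives only in its own phase, with probability per period equal to its mean demand divided by $\tau_0$.

| Phase | Classes | Mean demand per class | Fare |
|---|---|---|---|
| 1 | Each leg $i$ alone | $\rho c$ | $\theta_i$ |
| 2 | Each leg $i$ alone | $\mu_i$ | $1$ |
| 3 | Each selector with either of its literal legs | $\rho$ | $\zeta$ |
| 4 | Each clause leg alone | $\ln(1/\omega)$ | $\zeta$ |
| 5 | Each clause leg with any one feeder | $\rho$ | $\zeta$ |

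A leg feeds at most $4d_0$ clause legs, so the peak demand is at most $D_0c$ for a constant $D_0$. We take $\tau_0$ sufficiently large in terms of $\omega$, $c$, and $m$.

### 5.3. Analysis

**Proof of Theorem 2.** Let $v^*$ be the value function at the start of Phase 3. By (3), a seat is then worth at most $\zeta$.

*Step 1: The first two phases.* By (3), it is optimal to accept every feasible request in Phase 2. We claim that in Phase 1 it is optimal to accept exactly when the leg has at least two seats. For large $\tau_0$, (20) also holds for the actual Phase 2 demands.

A last seat can be saved for Phase 2, so by (20) it is worth more than $\theta_i$. If $r_i\ge2$ at the start of Phase 2, the marginal seat is sold in that phase only when at least two requests come. By (20), it is worth at most $\theta_i$. This bound for $r_i\ge2$ extends backward through Phase 1 by induction. The seller with one seat fewer copies the other's decision, except that she rejects a leg $i$ request. If the other accepts that request, she loses $\theta_i$ and the states merge. The claim follows.

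Let $\vec R$ be the resulting state at the start of Phase 3. As $\tau_0\to\infty$, it converges in law to the vector $\hat R$ with

$$\hat R_i=\bigl(1+(c-1-N_i')^+-N_i\bigr)^+,$$

where the $N_i'$ and $N_i$ are independent Poisson variables with means $\rho c$ and $\mu_i$. The state space is finite, so for large $\tau_0$ we have $\mathsf P(\vec R=\vec r)\ge\frac12\mathsf P(\hat R=\vec r)$ for all $\vec r$. Let $w$ be feasible, and let $w^*$ be its function at the start of Phase 3. Proposition 1 gives

$$w_1(\vec c)-v_1(\vec c)\ge\tfrac12\,\mathsf E\bigl[w^*(\hat R)-v^*(\hat R)\bigr]. \tag{21}$$

Set $\alpha_{e,o}=1$ if $N_i=0$ on leg $i=(e,o,1)$, and $\alpha_{e,o}=-1$ otherwise. Define $\beta$ likewise from the legs $(e,o,2)$. These signs are independent and uniform. Let $\vec r(\alpha,\beta)$ have no seat on private legs with sign $-1$, and one seat on every other leg. Since $\mathsf E(c-1-N_i')^+\le\mathsf E2^{c-N_i'}=(2\omega^2)^c$, we have

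$$\mathsf E\bigl[\|\hat R-\vec r(\alpha,\beta)\|_1\bigm|\alpha,\beta\bigr]\le3\omega^2m. \tag{22}$$

*Step 2: The last three phases.* We show that

$$v^*(\vec r(\alpha,\beta))=\zeta\bigl(3M+8N-\omega\,u(\alpha,\beta)+O(\omega^2N)\bigr), \tag{23}$$

with an implied constant that does not depend on $\omega$. Every sale now earns $\zeta$ and takes one of the $3M+8N$ outbound seats. It is therefore enough to count unsold outbound legs.

Say that a clause leg *survives* if it gets no request in Phase 4. For large $\tau_0$, this has probability $\omega'\in[\omega-\omega^2,\omega]$. Two given clause legs both survive with probability at most $\omega^2$.

Consider any policy at the end of Phase 3. Let $X$ be the set of variables with unsold selectors. For $x\notin X$, let $(x,z_x)$ be the one literal leg left, and choose $z_x$ arbitrarily for $x\in X$. Suppose $e$ avoids $X$ and $\alpha_{e,z^e}=\beta_{e,z^e}=-1$. Then the clause leg $(e,(z_{e_1},z_{e_2},z_{e_3}))$ has no available feeder, and it goes unsold if it survives. The conditional expected number of unsold outbound legs is thus at least

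$$|X|+\omega'(u-d_0|X|)\ge\omega u-\omega^2N.$$

Conversely, let $z$ attain the minimum defining $u$. In Phase 3, sell each selector only with the literal leg $(x,-z_x)$. Accept all feasible requests in Phase 4. All but $u$ clause legs have a feeder that is either a literal leg $(x,z_x)$ or a private leg with a seat. Assign one such feeder to each, and sell only the assigned pairs in Phase 5.

A selector goes unsold with probability at most $e^{-\rho}=\omega^4$. An assigned clause leg goes unsold only if its pair is never requested, or if it survives together with another clause leg sharing its feeder. This has probability at most $\omega^4+4d_0\omega^2$. An unassigned clause leg goes unsold with probability at most $\omega$. This proves (23).

*Step 3: Rank.* Define

$$F(\alpha,\beta)=\frac{\mathsf E[v^*(\hat R)\mid\alpha,\beta]}{2\zeta m},\qquad W(\alpha,\beta)=\frac{\mathsf E[w^*(\hat R)\mid\alpha,\beta]}{2\zeta m}.$$

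Then $W\ge F$, and $0\le F\le1$ by (3) and (22). By (3), (22), (23), and Lemma 4,

$$\mathsf E^*F-\mathsf EF\ge\frac{\omega N/32-O(\omega^2N)}{2m}\ge\frac\omega{1000}$$

once $\omega$ is fixed small enough.

Given $(\alpha,\beta)$, the vectors $\hat R_{I_1}$ and $\hat R_{I_2}$ are independent. The law of the first depends only on $\alpha$, and that of the second only on $\beta$. A basis of $K$ product-form functions therefore gives $W$ rank at most $K$.

Now let $K\le e^{\gamma m}$. Since $M\ge m/14300$, a small enough $\gamma$ and a large enough $m_0$ make $3\xi\le\omega/2000$ in Lemma 5. Hence $\mathsf EW-\mathsf EF\ge\omega/2000$. By (21),

$$w_1(\vec c)-v_1(\vec c)\ge\zeta\omega m/2000,$$

which is at least $\gamma m$ after decreasing $\gamma$ if necessary. □

Together, the two theorems fix the order of the worst-case error over a wide range of degrees.

**Corollary 1.** *There are absolute constants $\kappa_0,\gamma'>0$ with the following property. Suppose that $\exp((2c)^{\kappa_0})\le k\le\gamma'm$. Over all hub-and-spoke instances with $m$ legs of capacity $c$ and peak demand at most $D_0c$,*

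$$\gamma m\le\sup\bigl(Z_k-v_1(\vec c)\bigr)\le2m.$$

**Proof.** For the upper bound, apply Theorem 1 with $L=2$ and $\varepsilon=0.3$. For small enough $\gamma'$, the hypothesis implies $m\ge m_0$ and $\binom{m+k}k\le e^{\gamma m}$, so Theorem 2 gives the lower bound. □
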